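\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\hb}{\hat\beta}
\newcommand{\RP}{(\mathrm{RP}_{q,\lambda})}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\title{Sharp recovery bounds for the $\ell_q$ regularization method\\ under the minimal restricted eigenvalue condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\ell_q$ regularized least squares, $0<q<1$, for an $s$-sparse parameter in $\R^n$ observed through $m$ linear measurements with Gaussian noise of level $\sigma$. Known recovery bounds assume a restricted eigenvalue condition on a cone larger than the one needed without noise. We show that no enlargement is needed, even when the regularization is as weak as possible. The minimax rate $\sigma^2s(1+\log(n/s))/m$ holds under the $q$-restricted eigenvalue condition with cone constant one, when the threshold of the penalty is any fixed multiple $\gamma>1$ of $\sigma\sqrt{2(1+\log(n/s))/m}$. This design condition is necessary for bounded $\ell_2$ risk, every $\gamma<1$ fails, and the corresponding statement for the Lasso is false. We also determine the optimal dependence on the restricted eigenvalue and prove a risk bound that improves with signal strength. The results extend to Gaussian random designs, and the minimax rate is attained without knowledge of $s$.
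\end{abstract}

\section{Introduction}

Consider the linear regression model
\begin{equation}\label{model}
y=X\beta^*+e,\qquad e\sim N(0,\sigma^2\mathbb I_m),
\end{equation}
where $X\in\R^{m\times n}$, $\sigma>0$, and $\beta^*$ has at most $s$ nonzero entries. Put $L_k:=1+\log(n/k)$. For well-conditioned designs, the minimax squared error is of order $\sigma^2sL_s/m$ \cite{RWY,BLT}. To attain this rate, a regularized estimator needs a condition on the design and a condition on its regularization parameter. We ask whether both can take their weakest form at the same time.

\subsection{$\ell_1$ Optimization Problems}

The Lasso is usually analyzed under the restricted eigenvalue condition (REC) of \cite{BRT}, which bounds $\|X\delta\|_2$ from below on the cones $\|\delta_{T^c}\|_1\le a\|\delta_T\|_1$, $|T|\le s$. Without noise, the error lies in such a cone with $a=1$. With noise, part of the penalty is spent on the stochastic term, which leads to $a>1$. The minimax rate was obtained under a condition of this type in \cite{BLT}.

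Bellec \cite{Bellec} located the critical regularization level near $\sigma\sqrt{2\log(n/s)/m}$ and gave a lower bound in terms of a compatibility constant with $a=1$. The upper bounds discussed there use $a>1$, and $a$ grows as the regularization approaches the critical level. Example \ref{ex-lasso} below shows that the Lasso cannot avoid this tradeoff.

\subsection{$\ell_q$ Optimization Problems}

For $0<q<1$, the $\ell_q$ regularization problem is
\[
\RP\qquad \min_{\beta\in\R^n}\ F(\beta):=\frac1{2m}\|y-X\beta\|_2^2+\lambda\|\beta\|_q^q .
\]
Its natural design condition is the $q$-REC$(s,t,a)$ of Definition \ref{def-rec}, which is weaker than the classical REC. Hu et al.\ \cite{Hu} proved the squared $\ell_2$ bound $O(\lambda^{2/(2-q)}s)$ with $a=1$ in the absence of noise. Our starting point is the theorem of Li, Hu, Li, Yang and Jiang \cite[Theorem 2]{Li}, which gives this bound in model \eqref{model} for $a>1$. Their $\lambda$ is at least $5\sigma^2/2$, is at least of order $\frac{a+1}{a-1}\sigma\sqrt{\log n/m}$, and grows with $\|\beta^*\|_q$. The resulting rate is at best $s(\sigma^2\log n/m)^{1/(2-q)}$.

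Better rates are known under related conditions. The rate $\sigma^2s\log n/m$ for the $\ell_q$ penalty appears in B\"uhlmann and van de Geer \cite[Chapter 7]{BvdG}, in Zhang and Zhang \cite{ZZ}, and, for prediction, in She \cite{She}. Feng and Zhang \cite{FZ} obtained the rate $\sigma^2(s+s_1\log(n/s))/m$, where $s_1$ counts the weak coefficients. They use a classical REC and penalties of bounded concavity, which excludes $\ell_q$. The design conditions in these results all include a margin beyond the noise-free cone.

\subsection{Contributions of This Paper}

The threshold of the $\ell_q$ penalty (see \cite{ZZ}) is
\begin{equation}\label{tau}
\tau:=\min_{u>0}\Big(\frac u2+\lambda u^{q-1}\Big)=\frac{2-q}{2-2q}\big(2(1-q)\lambda\big)^{\frac1{2-q}},
\qquad \lambda^{\frac1{2-q}}\le\tau\le\tfrac32\lambda^{\frac1{2-q}} .
\end{equation}
Theorem \ref{thm-main} proves the bound $O(\lambda^{2/(2-q)}s)$ under the $q$-REC$(s,t,1)$ whenever
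\begin{equation}\label{tuning}
\tau\ge\gamma\sigma\sqrt{2L_s/m}\qquad\text{for a fixed }\gamma>1 .
\end{equation}
Equality in \eqref{tuning} gives the minimax rate. Theorem \ref{thm-lower} shows that the design condition is necessary and that $\gamma<1$ is not admissible. The dependence on the restricted eigenvalue is also optimal, and its exponent in the $\ell_2$ bound jumps at $a=1$. A second bound in Theorem \ref{thm-main} decreases to the oracle rate $\sigma^2s/m$ for strong signals.

The proof does not try to place the error in the cone. Instead, we randomly thin its small coordinates, in the manner of Maurey's empirical method \cite{Pisier}. Because $q<1$, thinning removes almost all of their $\ell_q$ mass while changing the fitted vector only slightly. This recovers the part of the penalty that was spent on the noise. Maurey's method has been used before to verify RECs \cite{RZ}; here it moves the error back into the noise-free cone.

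The results concern optimal solutions of $\RP$, and we make no claim about computing them. Section 2 develops the deterministic argument. Sections 3 and 4 treat deterministic and random designs, and Section 5 contains two examples.

Throughout, $0<q<1$, $a\ge1$, $\gamma>1$, $1\le s\le t$ and $s+t\le n$. We write
\[
A:=X/\sqrt m,\quad \xi:=e/\sqrt m,\quad \sigma_m:=\sigma/\sqrt m,\quad J:=\supp(\beta^*),\quad \eta:=1-\gamma^{-2/3}.
\]
The vector $\delta_T$ agrees with $\delta$ on $T$ and vanishes elsewhere. The columns of $A$ are $A_j$, those indexed by $T$ form $A_T$, and $P_T$ is the orthogonal projection onto their span. By $\hb$ we mean any measurable choice of optimal solution of $\RP$. Positive constants $c,C$ depend only on $q,a,\gamma$ and may change from line to line. A constant $C_\kappa$ may also depend on a lower bound for the modulus $\kappa$ defined below.

\section{Restricted Eigenvalue Conditions}

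Let $T(\delta;t)$ index the $t$ largest coordinates of $\delta$, in absolute value, outside $T$.

\begin{Definition}[\cite{Hu,Li}]\label{def-rec}
The matrix $X$ satisfies the $q$-{\rm REC}$(s,t,a)$ if
\[
\phi_q(s,t,a,X):=\min\left\{\frac{\|X\delta\|_2}{\|\delta_{T\cup T(\delta;t)}\|_2}:\ \delta\ne0,\ |T|\le s,\ \|\delta_{T^c}\|_q^q\le a\|\delta_T\|_q^q\right\}>0 .
\]
\end{Definition}

In this section we assume
\begin{equation}\label{col}
\max_j\|A_j\|_2\le1
\end{equation}
and $\kappa:=\phi_q(s,t,a,X)/\sqrt m>0$. Testing a coordinate vector gives $\kappa\le1$. Set
\begin{equation}\label{omega}
\omega:=\kappa^{-\frac{2q}{2-q}},\qquad G:=\begin{cases}\omega,&a>1,\\ \kappa^{-2},&a=1.\end{cases}
\end{equation}
Given $\delta\in\R^n$, let $x_1\ge\dots\ge x_n$ be the absolute values of its coordinates, put $x_j=0$ for $j>n$, and write
\[
H:=\sum_{j\le s}x_j^q,\qquad D:=\Big(\sum_{j\le s}x_j^2\Big)^{1/2},\qquad S_k:=\sum_{j>k}x_j^q .
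\]
With $h:=(S_s/s)^{1/q}$, we have $\sum_{j>s}x_j^2\le sh^qx_{s+1}^{2-q}\le s\max\{h,x_{s+1}\}^2$. Hence
\begin{equation}\label{l2}
\|\delta\|_2^2\le2D^2+s(S_s/s)^{2/q}.
\end{equation}

The first lemma is the thinning step.

\begin{Lemma}\label{lem-thin}
For $u\in\R^n$ and $0<p\le1$, there is $u'$ with $\supp(u')\subseteq\supp(u)$ such that
\[
\|u'\|_q^q\le2p^{1-q}\|u\|_q^q\qquad\text{and}\qquad\|A(u'-u)\|_2^2\le2\|u\|_2^2/p .
\]
\end{Lemma}
\begin{proof}
Assume $u\neq0$. Let $u_j'=b_ju_j/p$, where the $b_j$ are independent Bernoulli$(p)$ variables. Then $\E\|u'\|_q^q=p^{1-q}\|u\|_q^q$, and $\E\|A(u'-u)\|_2^2\le\|u\|_2^2/p$ by \eqref{col}. So some realization satisfies
\[
\frac{\|u'\|_q^q}{p^{1-q}\|u\|_q^q}+\frac{p\|A(u'-u)\|_2^2}{\|u\|_2^2}\le2 .\qedhere
\]
\end{proof}

The next lemma draws two consequences of the $q$-REC for vectors that may lie outside its cone.

\begin{Lemma}\label{lem-out}
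Let $\delta\in\R^n$.

{\rm(i)} $\kappa^2\|\delta\|_2^2\le4\|A\delta\|_2^2+17s(S_s/s)^{2/q}$.

{\rm(ii)} Let $k\ge s$ and $S_{k+1}\le w\le S_k$. If $S_s-(1-\frac\eta2)w\le aH$, then
\[
\kappa D\le\|A\delta\|_2+C_0\big(x_{k+1}^{2-q}w\big)^{1/2},
\]
where $C_0$ depends only on $q$ and $\eta$.
\end{Lemma}
\begin{proof}
Let $T$ index the $s$ largest coordinates of $\delta$.

(i) Let $h=(S_s/s)^{1/q}$. Put $u_j=\pm2h$ if $j\in T$ and $|\delta_j|<h$, and $u_j=0$ otherwise. By averaging over the signs, we can choose them so that $\|Au\|_2^2\le4sh^2$. On $T$ we have $|\delta_j+u_j|\ge\max\{h,|\delta_j|\}$. Thus $\delta+u$ lies in the cone for $T$, and $\kappa D\le\|A\delta\|_2+2\sqrt s\,h$. Now use \eqref{l2} and $\kappa\le1$.

(ii) The case $w=0$ is the $q$-REC itself, so assume $w>0$. Let $u$ be the part of $\delta$ formed by the coordinates of rank greater than $k+1$. Replace it by the vector $u'$ of Lemma \ref{lem-thin}, with $2p^{1-q}=\eta/2$. Also shrink the coordinate of rank $k+1$, keeping its sign, from size $x=x_{k+1}$ to the size $x'\ge0$ given by $x^q-x'^q=w-S_{k+1}$. The resulting vector $\delta'$ agrees with $\delta$ on $T$, and
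\[
\|\delta'_{T^c}\|_q^q\le S_s-(w-S_{k+1})-(1-\tfrac\eta2)S_{k+1}\le S_s-(1-\tfrac\eta2)w\le aH .
\]
The $q$-REC therefore gives
\[
\kappa D\le\|A\delta'\|_2\le\|A\delta\|_2+\sqrt{2/p}\,\|u\|_2+(x-x').
\]
Here $\|u\|_2^2\le x^{2-q}w$. By concavity, $qx^{q-1}(x-x')\le x^q-x'^q\le w$, so $(x-x')^2\le x(x-x')\le x^{2-q}w/q$. Take $C_0=\sqrt{2/p}+q^{-1/2}$.
\end{proof}

In the following proposition, the family of inequalities \eqref{star} replaces the usual cone property of the error.

\begin{Proposition}\label{prop-det}
Let $W\ge s$, and suppose that $\delta\in\R^n$ satisfies
\begin{equation}\label{star}
\frac\eta4\|A\delta\|_2^2+S_s\le H+(1-\eta)S_k+2k+W\qquad\text{for every integer }k\ge s .
\end{equation}
Then
\[
\|A\delta\|_2^2\le C\omega W,\qquad\|\delta\|_q^q\le CGW,\qquad\|\delta\|_2^2\le Cs(GW/s)^{2/q}.
\]
\end{Proposition}
\begin{proof}
Put $R:=D/\sqrt s$ and $U:=sR^q$. H\"older's inequality gives $H\le U$. Taking $k=s$ in \eqref{star} yields
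\begin{equation}\label{crude}
\|A\delta\|_2^2+\|\delta\|_q^q\le C(H+W).
\end{equation}
By \eqref{l2}, \eqref{crude} and $D^2=s(U/s)^{2/q}$, the last two assertions follow once $U\le CGW$. If $U\le W$, all three hold. So assume $U>W$. Then $R>1$, and for some constant $C_1$,
\begin{equation}\label{C1}
\|A\delta\|_2^2+\|\delta\|_q^q\le C_1U .
\end{equation}
Since $D^2=UR^{2-q}$, we also have the implication
\begin{equation}\label{imp}
\kappa^2D^2\le CU\quad\Longrightarrow\quad U\le C\omega s .
\end{equation}

\emph{Step 1: the bound on $\|A\delta\|_2^2$.} Let $k=\lceil K\omega s\rceil$ with $K\ge1$. By \eqref{C1}, $x_{k+1}^q\le C_1R^q/(K\omega)$, and hence
\[
x_{k+1}^{2-q}S_k\le C_1(C_1/K)^{\frac2q-1}\kappa^2D^2 .
\]
Fix the constant $K$ so that the right side is at most $\kappa^2D^2/(4C_0^2)$. If $S_s-(1-\frac\eta2)S_k\le H$, Lemma \ref{lem-out}(ii) with $w=S_k$ gives $\kappa D\le2\|A\delta\|_2$. Then \eqref{C1} and \eqref{imp} show that $\|A\delta\|_2^2\le C\omega s$. Otherwise $S_s-(1-\eta)S_k>H$, and \eqref{star} gives $\frac\eta4\|A\delta\|_2^2\le2k+W\le C\omega W$.

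\emph{Step 2: the bound on $U$ for $a>1$.} If $(a-1)H\le4W$, then \eqref{crude} and Lemma \ref{lem-out}(i) give $\kappa^2D^2\le Cs(W/s)^{2/q}$. Thus $U\le C\kappa^{-q}W\le C\omega W$.

Otherwise let $k=\lfloor(a-1)H/4\rfloor$. Then $k\ge s$ and $2k+W\le(a-1)H$, so by \eqref{star} Lemma \ref{lem-out}(ii) applies with $w=S_k$. The right side of \eqref{crude} is now at most $CH$, and so $x_{k+1}^q\le CH/(k+1)\le C$. The lemma gives $\kappa^2D^2\le CH\le CU$, and \eqref{imp} applies.

\emph{Step 3: the bound on $U$ for $a=1$.} The desired inequality $U\le C\kappa^{-2}W$ is equivalent to
\begin{equation}\label{goal}
\kappa^2D^2\le CWR^{2-q}.
\end{equation}
Note that $\|A\delta\|_2^2\le C_1sR^q\le C_1WR^{2-q}$. Define $w_k:=\frac2\eta(2k+2+W)$. If $S_s<w_s$, then $S_s\le CW$. Since $W/s<R^q$, we get $s(S_s/s)^{2/q}\le CWR^{2-q}$, and Lemma \ref{lem-out}(i) gives \eqref{goal}.

Otherwise let $k\ge s$ be the largest integer with $S_k\ge w_k$, and put $w:=\max\{w_k,S_{k+1}\}$. Then $S_{k+1}\le w\le S_k$ and $w\le w_{k+1}\le C(k+W)$. Inequality \eqref{star} at $k+1$ gives
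\[
S_s\le H+(1-\eta)w+\tfrac\eta2w_k\le H+(1-\tfrac\eta2)w,
\]
so Lemma \ref{lem-out}(ii) applies. Finally, $x_{k+1}\le R$ and $kx_{k+1}^q\le C_1sR^q$. Therefore
\[
x_{k+1}^{2-q}w\le C\big(kx_{k+1}^qR^{2-2q}+WR^{2-q}\big)\le CWR^{2-q},
\]
which proves \eqref{goal}.
\end{proof}

\section{Recovery Bounds for Deterministic Design}

We first bound the stochastic term. The proof compares the $\ell_q$ penalty with the hard-thresholding penalty, as in \cite{She}, and then passes to the $\ell_0$ penalty coordinate by coordinate, as in the exact relaxation of \cite{SBA}.

\begin{Lemma}\label{lem-noise}
Assume \eqref{col} and \eqref{tuning}, and fix $I$ with $|I|\le s$. There is a random variable $Z\ge0$ such that, for all $\delta\in\R^n$,
\begin{equation}\label{noise}
\langle\xi,A\delta\rangle\le(1-\eta)\Big(\frac12\|A\delta\|_2^2+\sum_{j\notin I}\min\Big\{\lambda|\delta_j|^q,\frac{\tau^2}2\Big\}\Big)+Z .
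\end{equation}
Moreover, $\Prob\big(Z>C\sigma_m^2(s+z)\big)\le\exp(-z)$ for all $z\ge0$, where $C$ depends only on $\gamma$.
\end{Lemma}
\begin{proof}
Let $\rho:=1-\eta=\gamma^{-2/3}$ and $h(u):=\frac12\tau^2-\frac12(\tau-|u|)_+^2$. By \eqref{tau}, $h(u)\le\lambda|u|^q$ for $|u|\le\tau$, and hence for all $u$. Also $h\le\tau^2/2$. Define
\[
\Phi(\delta):=\langle\xi,A\delta\rangle-\frac\rho2\|A\delta\|_2^2-\rho\sum_{j\notin I}h(\delta_j),\qquad
Z:=\max_{T\subseteq I^c}\Big\{\frac{\|P_{I\cup T}\xi\|_2^2}{2\rho}-\frac{\rho\tau^2}2|T|\Big\}.
\]
For $j\notin I$, the function $\Phi$ is convex in $\delta_j$ on each of $[-\tau,0]$ and $[0,\tau]$, since its second derivative there is $\rho(1-\|A_j\|_2^2)\ge0$. We can thus move each such coordinate with $0<|\delta_j|<\tau$, in turn, to $0$ or $\pm\tau$ without decreasing $\Phi$. For the final vector, $\sum_{j\notin I}h(\delta_j)=\tau^2|T|/2$ with $T=\supp(\delta)\setminus I$. Completing the square gives $\Phi\le Z$, which proves \eqref{noise}.

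By \eqref{tuning}, $\rho^3\tau^2/(2\sigma_m^2)\ge L_s$. The moment generating function of the chi-square law gives
\[
\E\exp(\rho^2Z/\sigma_m^2)\le\sum_{T\subseteq I^c}\eta^{-(s+|T|)/2}\exp(-L_s|T|)\le\eta^{-s/2}\Big(1+\frac{s}{n\sqrt\eta}\Big)^n\le\exp(Cs).
\]
The tail bound follows from Markov's inequality.
\end{proof}

We also need some known optimality conditions; see \cite{CXY,ZZ}.

\begin{Lemma}\label{lem-opt}
Let $r:=\xi-A(\hb-\beta^*)$. Then $|\langle A_j,r\rangle|\le\max\{1,\|A_j\|_2^2\}\,\tau$ for all $j$. If $\hb_j\ne0$, then
\[
|\langle A_j,r\rangle|=q\lambda|\hb_j|^{q-1}\qquad\text{and}\qquad q(1-q)\lambda|\hb_j|^{q-2}\le\|A_j\|_2^2 .
\]
\end{Lemma}
\begin{proof}
Adding $u$ to $\hb_j$ cannot decrease $F$, so $u\langle A_j,r\rangle\le\|A_j\|_2^2u^2/2+\lambda|u|^q$ for all real $u$. With \eqref{tau}, this gives the first claim. The others are the first- and second-order conditions in coordinate $j$.
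\end{proof}

To state the main theorem, define the total loss and the bias term
\begin{align*}
\mathcal L&:=\frac1m\|X\hb-X\beta^*\|_2^2+\|\hb-\beta^*\|_2^2+\lambda\|\hb_{J^c}\|_q^q,\\
b_\lambda(\beta^*)&:=\min_{I\subseteq J}\Big\{\frac1m\|X\beta^*_{J\setminus I}\|_2^2+\sum_{j\in I}\min\big\{\tau^2,\lambda^2|\beta_j^*|^{2q-2}\big\}\Big\}\le\tau^2s .
\end{align*}

\begin{Theorem}\label{thm-main}
Suppose that $X$ satisfies \eqref{col} and the $q$-{\rm REC}$(s,t,a)$ for some $a\ge1$, and that $\lambda$ satisfies \eqref{tuning}. Let $\kappa=\phi_q(s,t,a,X)/\sqrt m$ and let $G$ be given by \eqref{omega}.

{\rm(i)} With probability at least $1-\exp(-sL_s)$, we have $\|\hb\|_0\le CGs$ and
\begin{align}
\frac1m\|X\hb-X\beta^*\|_2^2&\le C\kappa^{-\frac{2q}{2-q}}\tau^2s,\label{pred}\\
\lambda\|\hb-\beta^*\|_q^q&\le CG\tau^2s,\label{lq}\\
\|\hb-\beta^*\|_2^2&\le\begin{cases}C\kappa^{-4/(2-q)}\tau^2s,&a>1,\\ C\kappa^{-4/q}\tau^2s,&a=1.\end{cases}\label{est}
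\end{align}

{\rm(ii)} $\E\mathcal L\le C_\kappa\big(b_\lambda(\beta^*)+\sigma^2s/m\big)$.

\noindent In particular, with equality in \eqref{tuning}, $\E\mathcal L\le C_\kappa\sigma^2sL_s/m$ for every $s$-sparse $\beta^*$.
\end{Theorem}
\begin{proof}
Dividing $y$, $\beta^*$, $\hb$ and $\sigma$ by $\lambda^{1/(2-q)}$, we may assume $\lambda=1$. Then $1\le\tau\le3/2$ and $\sigma_m^2L_s\le\tau^2/2\le2$. Fix $I\subseteq J$ and put
\[
\delta:=\hb-\beta_I^*,\qquad v:=A\beta^*_{J\setminus I},\qquad Q:=\|\beta_I^*\|_q^q-\|\beta^*_I+\delta_I\|_q^q .
\]
The inequality $F(\hb)\le F(\beta_I^*)$ reads $\frac12\|A\delta\|_2^2+\|\delta_{I^c}\|_q^q\le Q+\langle\xi+v,A\delta\rangle$. Apply Lemma \ref{lem-noise} and $\langle v,A\delta\rangle\le\frac\eta4\|A\delta\|_2^2+\|v\|_2^2/\eta$. With $V:=Z+\|v\|_2^2/\eta$, we obtain
\begin{equation}\label{basic}
\frac\eta4\|A\delta\|_2^2+\|\delta_{I^c}\|_q^q\le Q+(1-\eta)\sum_{j\notin I}\min\{|\delta_j|^q,2\}+V .
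\end{equation}
Now $Q\le\|\delta_I\|_q^q\le H$ and $S_s\le\|\delta_{I^c}\|_q^q$, and the sum is at most $2k+S_k$ for every $k$. Hence $\delta$ satisfies \eqref{star} with $W=s+V$.

(i) Take $I=J$, so that $v=0$. With probability at least $1-\exp(-sL_s)$, we have $Z\le C\sigma_m^2sL_s\le Cs$. Proposition \ref{prop-det} then gives \eqref{pred}--\eqref{est}. By Lemma \ref{lem-opt}, every nonzero $|\hb_j|$ is at least $c$. Thus $\|\hb\|_0\le s+C\|\delta_{J^c}\|_q^q\le CGs$.

(ii) Let $I$ attain the minimum in $b:=b_\lambda(\beta^*)$. Then $\|v\|_2^2\le b\le9s/4$, so $W\le C(s+Z)$. The contribution of $j\in I$ to $Q$ is at most $|\beta_j^*|^q$. Since $1-|1+u|^q\le|u|$ for all real $u$, it is also at most $|\beta_j^*|^{q-1}|\delta_j|$. Using the first bound when $|\beta_j^*|\le1$ and the second otherwise gives $Q\le b+\sqrt b\,\|\delta\|_2$. For $E:=\|A\delta\|_2^2+\|\delta_{I^c}\|_q^q$, inequality \eqref{basic} therefore implies
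\[
E\le C\big(b+Z+\sqrt b\,\|\delta\|_2\big).
\]
Proposition \ref{prop-det} gives $S_s\le CGW$, and so $s(S_s/s)^{2/q}\le(CGW/s)^{2/q-1}E$. By Lemma \ref{lem-out}(i),
\[
\|\delta\|_2^2\le KE,\qquad K:=C_\kappa(1+Z/s)^{2/q}\ge1 .
\]
The last two displays give $E\le C(Kb+Z)$. The $q$-REC also gives $\|\beta^*_{J\setminus I}\|_2\le\|v\|_2/\kappa$. Consequently,
\[
\mathcal L\le2E+2\|\delta\|_2^2+4\kappa^{-2}b\le C_\kappa(1+Z/s)^{4/q}(b+Z).
\]
By Lemma \ref{lem-noise}, each moment of $Z/(\sigma_m^2s)$ is bounded in terms of its order and $\gamma$. Since $\sigma_m^2\le2$, taking expectations proves (ii).
\end{proof}

\begin{Remark}
(i) For $a>1$, the bounds have the same dependence on $\lambda$, $s$ and $\kappa$ as \cite[Theorem 2]{Li}, with unspecified constants. They now hold down to $\lambda\asymp(\sigma^2L_s/m)^{1-q/2}$, with no bound on $\|\beta^*\|_q$. The proof of \eqref{pred}--\eqref{est} uses only $F(\hb)\le F(\beta^*)$, so it covers every point of that level set.

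(ii) Suppose that equality holds in \eqref{tuning} and that all but $s_1$ of the nonzero $|\beta_j^*|$ exceed $\tau L_s^{1/(2-2q)}$. Then part (ii) gives $\E\mathcal L\le C_\kappa\sigma^2(s+s_1L_s)/m$. This is the rate of \cite{FZ}, here under the $q$-REC$(s,t,1)$, although the strong coefficients must be larger than they need to be there.

(iii) The powers of $\kappa$ in \eqref{pred} and \eqref{est} are optimal. Take $A=\kappa\mathbb I_n$, and let $s$ entries of $\beta^*$ equal $u:=\frac12(q(1-q)\lambda/\kappa^2)^{1/(2-q)}$. By Lemma \ref{lem-opt}, each $|\hb_j|$ is zero or at least $2u$, so $\|\hb-\beta^*\|_2^2\ge su^2$. This matches \eqref{pred}, and \eqref{est} for $a>1$. Example \ref{ex-exp} treats $a=1$.
\end{Remark}

The next theorem gives converses for the design condition, the regularization level and the bias term.

\begin{Theorem}\label{thm-lower}
{\rm(i)} If $X$ violates the $q$-{\rm REC}$(s,t,1)$, then for every $\lambda>0$,
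\[
\sup_{\|\beta^*\|_0\le s}\E\|\hb-\beta^*\|_2^2=\infty .
\]

{\rm(ii)} Let $A=\mathbb I_n$ and $\tau\le\gamma_0\sigma\sqrt{2L_s/m}$ with $0<\gamma_0<1$. Then, for every $s$-sparse $\beta^*$,
\[
\E\|\hb-\beta^*\|_2^2\ge c\,\frac{\sigma^2s}m\Big(\frac ns\Big)^{1-\gamma_0^2}.
\]

{\rm(iii)} Assume \eqref{col}, and let $\Lambda$ be the largest eigenvalue of $A_J^\top A_J$. Then, for every $\lambda>0$,
\[
b_\lambda(\beta^*)\le C(1+\Lambda)^2\big(\E\mathcal L+\sigma^2s/m\big).
\]
\end{Theorem}
\begin{proof}
(i) If some $2s$ columns are linearly dependent, two $s$-sparse parameters at arbitrarily large distance give the same law of $y$, and the claim follows. So assume that any $2s$ columns are independent. There are $v\ne0$ and $T\subseteq\supp(v)$ with $Av=0$, $|T|\le s$ and $\|v_{T^c}\|_q\le\|v_T\|_q$. Choose $j\in\supp(v)\setminus T$. Then $A_j$ is not in the range of $A_T$, so the continuous function
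\[
\Psi(z):=\inf_\delta\Big\{\frac12\|z-A\delta\|_2^2+\lambda\|\delta_{T^c}\|_q^q\Big\}
\]
is positive at $z=A_j$. Hence the event $\Psi(\xi)>\frac12\|\xi-A_j\|_2^2$ has positive probability.

Take $\beta^*=Rv_T$, and obtain $\beta'$ from $-Rv_{T^c}$ by adding $1$ to coordinate $j$. Then $A\beta'=A\beta^*+A_j$. Since $q<1$, we have $|Rv_i+u|^q-|Rv_i|^q\to0$ as $R\to\infty$ whenever $v_i\ne0$, uniformly for bounded $u$. Therefore
\[
F(\beta')\le\tfrac12\|\xi-A_j\|_2^2+\lambda\|\beta^*\|_q^q+o(1),\qquad
F(\beta^*+\delta)\ge\Psi(\xi)+\lambda\|\beta^*\|_q^q-o(1),
\]
uniformly for bounded $\delta$. On the above event, it follows that $\|\hb-\beta^*\|_2\to\infty$. Apply Fatou's lemma.

(ii) Let $j\notin J$ and $|\xi_j|>\tau$. Lemma \ref{lem-opt} shows that $\hb_j\ne0$ and $|\xi_j|\le|\hb_j|+q\lambda|\hb_j|^{q-1}\le\frac{2-q}{1-q}|\hb_j|$. A standard normal variable $g$ satisfies $\E[g^2;|g|>u]\ge c\exp(-u^2/2)$ for $u\ge0$. As $n\ge2s$, the risk is at least $cn\sigma_m^2\exp(-\gamma_0^2L_s)$, which gives the claim.

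(iii) Put $\delta=\hb-\beta^*$ and $B:=\sum_{j\in J}\min\{|\beta_j^*|^2,\lambda^2|\beta_j^*|^{2q-2}\}$. The choice $I=\{j:|\beta_j^*|^{2-q}>\lambda\}$ gives $b_\lambda(\beta^*)\le(1+\Lambda)B$. For $j\in J$, either $|\delta_j|\ge|\beta_j^*|/2$, or $0<|\hb_j|\le\frac32|\beta_j^*|$. In the second case, Lemma \ref{lem-opt} gives $|\langle A_j,\xi-A\delta\rangle|\ge c\lambda|\beta_j^*|^{q-1}$. Thus
\[
B\le4\|\delta\|_2^2+C\Lambda\|A\delta\|_2^2+C\|A_J^\top\xi\|_2^2 .
\]
Take expectations and use $\E\|A_J^\top\xi\|_2^2\le\sigma_m^2s$.
\end{proof}

Under \eqref{col} and \eqref{tuning}, the $q$-REC$(s,t,1)$ is thus necessary and sufficient for bounded $\ell_2$ risk. When $\kappa^{-1}$ and $\Lambda$ are bounded, the two theorems also give
\[
\E\mathcal L+\sigma^2s/m\asymp b_\lambda(\beta^*)+\sigma^2s/m
\]
at every $s$-sparse parameter.

The choice $\tau=\gamma\sigma\sqrt{2L_1/m}$ satisfies \eqref{tuning} for all $s$. To obtain the factor $L_s$ without knowing $s$, we select $\lambda$ with a penalty of Birg\'e--Massart type \cite{BM}.

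\begin{Corollary}\label{cor-adapt}
For $1\le k\le n$, let $\lambda_k$ have threshold $\gamma\sigma\sqrt{2L_k/m}$, and let $\hb^{(k)}$ solve $(\mathrm{RP}_{q,\lambda_k})$. Put $N_k:=\max\{k,\|\hb^{(k)}\|_0\}$ and $\pi(k):=\sigma^2kL_k/m$. Let $\hat k$ minimize
\[
\frac1m\|y-X\hb^{(k)}\|_2^2+21\pi(N_k).
\]
If $X$ satisfies \eqref{col} and the $q$-{\rm REC}$(s,t,1)$, then with probability at least $1-2\exp(-sL_s)$,
\[
\frac1m\|X\hb^{(\hat k)}-X\beta^*\|_2^2+\|\hb^{(\hat k)}-\beta^*\|_2^2\le C_\kappa\frac{\sigma^2sL_s}m .
\]
\end{Corollary}
\begin{proof}
We have $\Prob(\chi_d^2>u)\le\exp(d/2-u/4)$ and $\binom nk\le\exp(kL_k)$. By a union bound, with probability at least $1-\exp(-sL_s)$,
\[
\|P_{J\cup T}\xi\|_2^2\le10\pi(|T|)+6\pi(s)\qquad\text{for all nonempty }T .
\]
Work on this event and on that of Theorem \ref{thm-main}(i) for $\lambda_s$. For $u_k:=A(\hb^{(k)}-\beta^*)$ we get
\begin{equation}\label{corr}
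2|\langle\xi,u_k\rangle|\le\tfrac12\|u_k\|_2^2+20\pi(N_k)+12\pi(s).
\end{equation}
Comparing $\hat k$ with $s$, and using $s\le N_s\le C_\kappa s$, gives
\[
\tfrac12\|u_{\hat k}\|_2^2+\pi(N_{\hat k})\le\tfrac32\|u_s\|_2^2+41\pi(N_s)+24\pi(s)\le C_\kappa\pi(s).
\]
Since $\pi$ is increasing, $\pi(\hat k)\le C_\kappa\pi(s)$. As $k=n\exp(1-L_k)$ and $L_k\ge1$, this implies $\exp(-L_{\hat k})\le C_\kappa\exp(-L_s/2)$. Hence $L_s\le C_\kappa L_{\hat k}$ and $\lambda_s\le C_\kappa\lambda_{\hat k}$.

Rescale so that $\lambda_s=1$, in which case $\pi(s)\asymp s$. Let $\delta=\hb^{(\hat k)}-\beta^*$. Optimality and \eqref{corr} give $\lambda_{\hat k}(S_s-H)\le\langle\xi,u_{\hat k}\rangle\le C_\kappa s$. So $\|A\delta\|_2^2+S_s-H\le C_\kappa s$, and Proposition \ref{prop-det} applies with $W=C_\kappa s$.
\end{proof}

\section{Recovery Bounds for Random Design}

Now let $X$ be independent of $e$, with independent $N(0,\Sigma)$ rows and $\max_j\Sigma_{jj}\le1$. In this section $\kappa:=\phi_q(s,t,a,\Sigma^{1/2})$, and $\omega,G$ are defined from it by \eqref{omega}.

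We use Gordon's inequality \cite{Gordon} in the following form. Let $\Gamma\in\R^{m\times n}$ and $g\in\R^n$ have independent standard normal entries, and let $\mathcal K$ be a set of unit vectors. For $z\ge0$, with probability at least $1-\exp(-z^2/2)$,
\begin{equation}\label{gordon}
\inf_{u\in\mathcal K}\|\Gamma u\|_2\ge\sqrt{m-1}-\E\sup_{u\in\mathcal K}\langle g,u\rangle-z .
\end{equation}

\begin{Theorem}\label{thm-random}
Suppose that $\Sigma^{1/2}$ satisfies the $q$-{\rm REC}$(s,t,a)$ for some $a\ge1$, that \eqref{tuning} holds, and that
\begin{equation}\label{sample}
m\ge C\kappa^{-\frac{2q}{2-q}}sL_s
\end{equation}
for a sufficiently large $C$. Then, with probability at least $1-2\exp(-cm)$ over $X$, all conclusions of Theorem \ref{thm-main} hold conditionally on $X$.
\end{Theorem}
\begin{proof}
Put $d:=\omega s$. Let $\mathcal K$ consist of the unit vectors $\Sigma^{1/2}\delta$ with $\delta$ in one of the cones of Definition \ref{def-rec}. For such $\delta$,
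\[
\|\delta\|_q^q\le(1+a)s^{1-q/2}\kappa^{-q}=(1+a)d^{1-q/2}.
\]
Apply Lemma \ref{lem-noise} with matrix $\Sigma^{1/2}$, noise $g$, $I=\emptyset$ and threshold $\tau_0=\gamma\sqrt{2L_s}$. The corresponding parameter is at most $\tau_0^{2-q}$. Evaluating \eqref{noise} at $\tau_0\sqrt d\,\delta$ gives
\[
\tau_0\sqrt d\,\langle g,\Sigma^{1/2}\delta\rangle\le(a+\tfrac32)\tau_0^2d+Z,\qquad\E Z\le Cs .
\]
Hence $\E\sup_{u\in\mathcal K}\langle g,u\rangle\le C\sqrt{dL_s}$. By \eqref{sample} and \eqref{gordon} with $z=\sqrt m/4$, we have $\phi_q(s,t,a,A)\ge\kappa/2$ with probability at least $1-\exp(-cm)$.

Let $\theta:=\sqrt\gamma$. Gaussian concentration gives $\Prob(\max_j\|A_j\|_2>\theta)\le n\exp(-m(\theta-1)^2/2)$. This is at most $\exp(-cm)$, by \eqref{sample} and $sL_s\ge\log n$. Replace $(A,\beta,\lambda)$ by $(A/\theta,\theta\beta,\theta^{-q}\lambda)$, which leaves the objective unchanged. The new matrix satisfies \eqref{col} and has modulus at least $\kappa/(2\theta)$. The new threshold lies in $[\tau/\theta,\tau]$, so \eqref{tuning} holds with $\sqrt\gamma$ in place of $\gamma$. The losses and the bias term change by constant factors, and Theorem \ref{thm-main} applies.
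\end{proof}

For comparison, \cite[Theorem 4]{Li} requires $a>1$ and a sample size of order at least $\kappa^{-2}s\log n$. For the standard Gaussian design we can also identify the leading constant.

\begin{Corollary}\label{cor-const}
Let $\Sigma=\mathbb I_n$, $s/n\to0$ and $s\log n/m\to0$, and let equality hold in \eqref{tuning}. Then, uniformly over $s$-sparse $\beta^*$,
\[
\|\hb-\beta^*\|_2^2\le(1+o_P(1))\,2\gamma^2\,\frac{\sigma^2s\log(n/s)}m .
\]
\end{Corollary}
\begin{proof}
Let $\delta=\hb-\beta^*$. By Theorem \ref{thm-random}, with probability tending to one, $\|\delta\|_0\le Cs$ and $\|\delta\|_2^2\le C\tau^2s$. In this regime, $\max_{|T|\le Cs}\|A_T^\top A_T-\mathbb I\|_{\rm op}=o_P(1)$ for each fixed $C$ \cite{BDDW}. The inequality $F(\hb)\le F(\hb_J)$ reads
\[
\tfrac12\|A\delta_{J^c}\|_2^2+\lambda\|\delta_{J^c}\|_q^q\le\langle\xi-A\delta_J,A\delta_{J^c}\rangle .
\]
Lemma \ref{lem-noise}, after the rescaling in the previous proof, gives
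\[
c\|A\delta_{J^c}\|_2^2\le Z+|\langle A\delta_J,A\delta_{J^c}\rangle|=O_P(\sigma_m^2s)+o_P(\tau^2s)=o_P(\tau^2s).
\]
So $\|\delta_{J^c}\|_2^2=o_P(\tau^2s)$. By Lemma \ref{lem-opt},
\[
\|\delta_J\|_2\le\|A_J^\top(\xi-A\delta)\|_2+\|A_J^\top\xi\|_2+o_P(1)\|\delta\|_2\le(1+o_P(1))\tau\sqrt s .\qedhere
\]
\end{proof}

Su and Cand\`es \cite{SC} proved that the minimax constant in this regime is $2$. The $\ell_q$ regularization method therefore comes arbitrarily close to it for every $0<q<1$.

\section{Examples}

The first example shows that Theorem \ref{thm-main} has no analogue at $q=1$. Under the classical REC with cone constant $a$, the Lasso can need $\gamma^2\ge(a+1)/(a-1)$, and for $a=1$ no fixed $\gamma$ suffices.

\begin{Example}\label{ex-lasso}
Suppose that $\gamma^2(a-1)<a+1$. Choose $\alpha>a$ such that $\zeta:=\sqrt{(\alpha-1)/(\alpha+1)}<1/\gamma$. Let $s=t=1$ and $m=n\ge2a+3$. Write $\delta=(\delta_0,\delta')\in\R\times\R^{n-1}$, let $P$ be the centering projection on $\R^{n-1}$, and define
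\[
A\delta:=\Big(\delta_0+\frac1\alpha\sum_k\delta_k',\ \nu P\delta'\Big),\qquad\nu:=\sqrt{1-\alpha^{-2}} .
\]
Then \eqref{col} holds. A vector in the cone of Definition \ref{def-rec} with $\|\delta\|_\infty=1$ satisfies $\|\delta\|_1\le\|\delta\|_q^q\le1+a$, also when $q=1$. If $|\delta_0|=1$, then $\|A\delta\|_2\ge1-a/\alpha$. Otherwise some $|\delta_k'|=1$, and $\|A\delta\|_2\ge\nu(1-\frac{1+a}{n-1})\ge\nu/2$. Thus $\kappa$ is bounded below uniformly in $n$, for all $0<q\le1$. For $q<1$ and $\tau=\gamma\sigma_m\sqrt{2L_1}$, Theorem \ref{thm-main} gives risk $O(\sigma^2\log n/m)$.

Now let $\tilde\beta$ be the Lasso, whose threshold is $\lambda$, with any $0<\lambda\le\gamma\sigma_m\sqrt{2L_1}$. Take $\beta^*=(R,0)$ with $R>0$, and let $(r_0,r')=\xi-A(\tilde\beta-\beta^*)$. If $\tilde\beta_0\le0$, the squared error is at least $R^2$. Otherwise the optimality conditions give $r_0=\lambda$ and $\lambda/\alpha+\nu(Pr')_k\le\lambda$, that is, $(Pr')_k\le\zeta\lambda$. Since $r'=\xi'-\nu P\tilde\beta'$,
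\[
\|\tilde\beta'\|_2^2\ge\|\nu P\tilde\beta'\|_2^2\ge\sum_k\big((P\xi')_k-\zeta\lambda\big)_+^2 .
\]
Each $(P\xi')_k$ is $N(0,\sigma_m^2\frac{n-2}{n-1})$. Letting $R\to\infty$, we obtain
\[
\sup_{\|\beta^*\|_0\le1}\E\|\tilde\beta-\beta^*\|_2^2\ge\frac{\sigma^2}m\,n^{1-\gamma^2\zeta^2-o(1)}\qquad(n\to\infty).
\]
\end{Example}

The second example shows that the power $\kappa^{-4/q}$ in \eqref{est} cannot be improved. Without noise the power is $\kappa^{-4/(2-q)}$ even for $a=1$ \cite{Hu}, so the jump is caused by the noise.

\begin{Example}\label{ex-exp}
Take $a=1$, $\gamma=2$, $t=s$ and $\sigma_m=1$. Lemma \ref{lem-noise} gives an absolute constant $C_*$ with $\Prob(Z>C_*s)\le\exp(-s)$. Let $M:=\lceil4C_*+12\rceil$, $n=(M+1)s$ and $m=n+1$. Choose $\lambda$ with equality in \eqref{tuning}, so that it depends only on $q$. We let $\varepsilon\to0$, with $0<\varepsilon\le1$ and $s\ge1/\varepsilon$.

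\emph{The design.} Fix $J$ with $|J|=s$. Let $v$ equal $1$ on $J$ and $-\mu$ on $J^c$, where $M\mu^q=1+\varepsilon$. Then $1/M\le\mu^q\le1/2$ and $s\le\|v\|_2^2\le3s$. Put $f(u):=2(|u|^q-\frac34)_+-|u|^q$ and $g_j:=f'(v_j)$. With $P$ the projection onto $v^\perp$, define
\[
A\delta:=c_0\big(P\delta,\ \langle g,P\delta\rangle\big).
\]
Since $\|Pg\|_\infty\le C$, a small constant $c_0$ ensures \eqref{col}.

The function $f$ is smooth near $1$ and $-\mu$, and $|f(u)|\le|u|^q$. Hence $f(v_j+u)\le f(v_j)+g_ju+Cu^2$ for all real $u$. For $\delta=v+w$ with $w\perp v$, and $|T|\le s$,
\[
\|\delta_T\|_q^q-\|\delta_{T^c}\|_q^q\le\frac32s+\sum_jf(\delta_j)\le-\varepsilon s+\langle g,w\rangle+C\|w\|_2^2\le-\varepsilon s+\frac12+C\|A\delta\|_2^2 .
\]
If $\delta$ lies in the cone, it follows that $\|A\delta\|_2^2\ge c\varepsilon s$. Also $\|A\delta\|_2\ge c_0\|w\|_2$, so $\|A\delta\|_2^2\ge c\varepsilon\|\delta\|_2^2$. The same bound is immediate for $\delta\perp v$. By homogeneity, $\kappa^2\ge c\varepsilon$.

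\emph{A distant point with small objective.} Let $\beta^*=Rv_J$, where $\lambda\varepsilon R^q=1$, so that $R\to\infty$. A vector $u$ supported on $J^c$ satisfies $\|Pu\|_2^2\ge\|u\|_2^2/3$. Hence $P_{J^c}$ has rank $Ms$, and $P_{J^c}\xi=Au$ for such a $u$ with $\|u\|_2\le C\|P_{J^c}\xi\|_2$. With probability tending to one, $Ms/2\le\|P_{J^c}\xi\|_2^2\le2Ms$. In that case,
\begin{equation}\label{far}
F(\beta^*-Rv+u)-F(\beta^*)\le-\frac{Ms}4+\lambda\varepsilon R^qs+\lambda(R\mu)^{q-1}\|u\|_1\le-(C_*+2-o(1))s .
\end{equation}

\emph{Nearby points.} Let $\|\delta\|_2\le c_1R\sqrt s$, and write $\delta=\alpha v+w$ with $w\perp v$. Then $|\alpha|\le c_1R$ and $\|\delta_J\|_1\le s|\alpha|+\sqrt s\|w\|_2$. If $|w_j|>\mu|\alpha|/2$ for at least half of the $j\in J^c$, then $s|\alpha|\le C\sqrt s\|w\|_2$. Otherwise $s|\alpha|^q\le C\|\delta_{J^c}\|_q^q$. In both cases,
\[
R^{q-1}\|\delta_J\|_1\le Cc_1^{1-q}\|\delta_{J^c}\|_q^q+CR^{q-1}\sqrt s\,\|A\delta\|_2 .
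\]
For a small enough constant $c_1$, Lemma \ref{lem-noise} with $I=J$ now gives
\[
F(\beta^*+\delta)-F(\beta^*)\ge\frac\eta2\|A\delta\|_2^2+\eta\lambda\|\delta_{J^c}\|_q^q-\lambda R^{q-1}\|\delta_J\|_1-Z\ge-Z-CR^{2q-2}s .
\]
With probability tending to one, this is at least $-(C_*+o(1))s$. By \eqref{far}, no such point is optimal. Therefore, with probability tending to one,
\[
\|\hb-\beta^*\|_2^2>c_1^2R^2s\ge c\,\varepsilon^{-2/q}\tau^2s\ge c\,\kappa^{-4/q}\tau^2s .
\]
Comparison with \eqref{est} shows that $\kappa^2\asymp\varepsilon\to0$.
\end{Example}

\end{document}
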